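# The Daniell property for cones of periodic functions with polynomial or prime frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract** The cone of non-negative continuous periodic functions has interior points but lacks the Daniell property. We ask what happens when only constants and the frequencies of a prescribed set $H$ are admitted. For the values of a non-constant integer polynomial at the positive integers or at the primes we prove a dichotomy. If some positive integer divides no non-zero element of $H$, the cone is well-based and hence Daniell. Otherwise the ordered space contains an order-isomorphic copy of every separable Banach space with a closed normal cone. The proof rests on a construction of positive extension operators. For general $H$ the dichotomy fails, and the sets $H$ with a Daniell cone do not form a Borel family.

## 1 Introduction

The purpose of this paper is to decide, for a natural class of function spaces, when the pointwise ordering cone has both a non-empty interior and the Daniell property. In vector optimization the first property yields multipliers and the second yields efficient points (cf. Borwein [1]). Isac and Tammer [6] observe that the cone of $C[a,b]$ has interior points but neither a bounded base nor the Daniell property. They ask for infinite dimensional examples with both properties. We look for such examples among the translation invariant spaces of periodic functions.

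Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi ix)$. For $H\subset\mathbb Z$ we consider, with the maximum norm,

$$C_H:=\{f\in C(\mathbb T,\mathbb C)\mid \hat f(m)=0\ \ \forall m\notin H\},$$

$$Y_H:=\{f\in C_{H\cup(-H)\cup\{0\}}\mid f\text{ real-valued}\},\qquad K_H:=\{f\in Y_H\mid f\ge0\}.$$

The cone $K_H$ is closed and normal, and $1\in\operatorname{int}K_H$. Our question is: *for which $H$ is $K_H$ Daniell?*

We write $\mathbb P$ for the set of primes. For a finite set $A\subset\mathbb T$ we put

$$U(A):=\{m\in\mathbb Z\mid \cos 2\pi mt>1/2\ \ \forall t\in A\}.$$

A sequence $(a_n)$ of integers is called *admissible* if the function

$$\omega(t):=\limsup_{N\to\infty}\Big|\frac1N\sum_{n\le N}e(a_nt)\Big|$$

exceeds any given $\eta>0$ at only finitely many $t\in\mathbb T$. The following assumptions on the frequencies will be used.

$(A_{spec}1)$ $H=p(\mathbb N)$ or $H=p(\mathbb P)$ for a non-constant $p\in\mathbb Z[x]$.

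$(A_{spec}2)$ $H=\{a_n\mid n\in J\}$, where $(a_n)$ is admissible and $J\subset\mathbb N$ has positive upper density.

$(A_{spec}3)$ $(A_{spec}2)$ holds, and $\{n\in J\mid a_n\in U(A)\}$ has positive upper density for every finite $A\subset\mathbb T$.

Under $(A_{spec}1)$ we answer the question completely (Theorem 3): $K_H$ is Daniell exactly when some $q\in\mathbb N$ divides no non-zero element of $H$. If there is no such $q$, then the ordered space $Y_H$ contains every separable Banach space with a closed normal cone. Thus the frequencies $n^2+1$ give a Daniell cone, whereas the frequencies $n^2$ give a universal one.

Two lines of earlier work are close to this result. Kamae and Mendès France [7] proved that the squares, the sets $\mathbb P\pm1$ and the values of polynomials with a root modulo every integer are van der Corput sets. In our language this says that $K_H$ has no bounded base (Proposition 1). Quantitative versions can be found in [13] and [3]. Lust-Piquard [11] proved that $C_H$ contains an isomorphic copy of $c_0$ for sets such as the squares and the primes; see also [9].

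Neither property decides our question. There are van der Corput sets with a Daniell cone (Example 2), and $K_{\mathbb P}$ is Daniell. Theorem 2 strengthens both conclusions. Under $(A_{spec}2)$ it replaces $c_0$ by an isometric copy of any separable Banach space. Under $(A_{spec}3)$ it replaces non-negative polynomials of small mean by a positive extension operator from a Cantor set. As far as we know, both assertions are new.

Section 2 collects elementary properties of $K_H$. In Section 3 we derive extension operators from the existence of one auxiliary function, which is constructed in Section 4. The dichotomy is proved in Section 5. Section 6 shows that it does not extend to arbitrary $H$.

## 2 Properties of the cones

**Definition 1.** Let $K$ be a closed convex cone in a Banach space $Y$.

(i) $K$ is **well-based** if $K=\mathbb R_+B$ for a bounded convex set $B$ with $0\notin\operatorname{cl}B$. Equivalently, $K$ is **nuclear**: some $y^*\in Y^*$ satisfies $\|y\|\le y^*(y)$ on $K$ (Isac [5]).

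(ii) $K$ is **Daniell** if each decreasing net that is bounded below converges in norm to its infimum.

(iii) $K$ is **universal** if, for every separable Banach space $X$ with a closed normal cone $C$, there is an isomorphic embedding $L:X\to Y$ with $L^{-1}(K)=C$.

A point $y$ of a set $M\subset Y$ is *efficient* if $M\cap(y-K)=\{y\}$. A universal cone is not Daniell, as the choice $X=C[0,1]$ shows.

**Lemma 1.** *$K_H$ fails to be Daniell if and only if there are $f_n\in K_H$ with $\inf_n\|f_n\|>0$ and $\sup_t\sum_nf_n(t)<\infty$. In particular, $K_H$ is Daniell if it is well-based or if $Y_H$ has the Schur property.*

*Proof.* Given such $f_n$, the partial sums of $-\sum f_n$ decrease, are bounded below by a constant and do not converge. Conversely, a convergent decreasing net converges to its infimum because $K_H$ is closed. A decreasing net that is bounded below and is not Cauchy contains a decreasing sequence whose consecutive differences have the required properties.

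Such a sequence $(f_n)$ is bounded and tends to $0$ pointwise, hence weakly. This is impossible in a nuclear cone and in a Schur space. □

A set $H\subset\mathbb N$ is a *van der Corput set* if a real sequence $(u_n)$ is equidistributed modulo 1 whenever all sequences $(u_{n+h}-u_n)_n$, $h\in H$, are. By Kamae and Mendès France [7] and Ruzsa [16] (see [13, Chapter 2]), this holds exactly when $K_H$ contains cosine polynomials $f$ with $f(0)=1$ and arbitrarily small mean $\int f$.

**Proposition 1.** *For $H\subset\mathbb N$ the following are equivalent: $K_H$ is well-based; $\|f\|\le c\int f$ on $K_H$ for some $c$; $H$ is not a van der Corput set.*

*Proof.* Averaging $\|f\|\le y^*(f)$ over the translates of $f$ gives $\|f\|\le y^*(1)\int f$. This proves the first equivalence. For the second, translate the maximum of $f$ to $0$, take the even part and pass to Fejér means. □

**Lemma 2.** *(i) If $q\in\mathbb N$ divides no non-zero element of $H$, then $\|f\|\le q\int f$ on $K_H$.*

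*(ii) If $H\cap U(A)=\emptyset$ for a finite $A\subset\mathbb T$, then $K_H$ is well-based.*

*Proof.* (i) For $f\in Y_H$ we have $\sum_{j=0}^{q-1}f(t+j/q)=q\int f$.

(ii) The function $\Delta(x)=\max\{0,1-6\operatorname{dist}(x,\mathbb Z)\}$ has non-negative summable Fourier coefficients and positive mean. Hence

$$\prod_{t\in A}\Delta(mt)=\sum_{j\ge0}c_je(ms_j)\qquad(m\in\mathbb Z)$$

with $c_j\ge0$, $\sum c_j=1$, $s_0=0$ and $c_0>0$. The product vanishes on $\pm H$. So $\sum_jc_jf(t+s_j)=\int f$ on $Y_H$, and $c_0\|f\|\le\int f$ on $K_H$. □

## 3 An axiomatic scheme for extension operators

We treat two cases together. In both, the space of $m$-tuples carries the $l^1$-norm and has unit vectors $b_1,\dots,b_m$.

- *Complex case:* $Z=C_H$, $D_m$ is the closed unit ball of $\mathbb C^m$, and $o_m=0$.
- *Ordered case:* $Z=Y_H$, the scalars are real, $D_m=\operatorname{conv}\{b_1,\dots,b_m\}$, and $o_m$ is the barycentre of $D_m$.

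Thus $o_m$ lies in the interior of $D_m$ relative to its affine hull. We denote by $Z^\perp$ the set of measures $\mu$ on $\mathbb T$ with $\int f\,d\mu=0$ for all $f\in Z$.

**Definition 2.** A function $F$ on $\mathbb T$ is a **spike** for $Z$ if it has the following properties.

$(A_F1)$ $F$ lies in the pointwise closure of the convex hull of the characters $t\mapsto e(mt)$, $m\in\mathbb Z$.

$(A_F2)$ The set $\{|F|>\eta\}$ is finite for every $\eta>0$.

$(A_F3)$ $\int F\,d\mu=0$ for all $\mu\in Z^\perp$.

$(A_F4)$ In the ordered case, $F\ge0$.

Let $\mathscr K$ be the space of non-empty compact subsets of $\mathbb T$ with the Hausdorff metric. A statement holds for *quasi-every* $E$ if it holds on a comeagre subset of $\mathscr K$. Quasi-every $E$ is a Cantor set. An *extension operator* is a linear map $T:C(E)\to Z$ with $(Tf)|_E=f$ for all $f$.

**Theorem 1.** *If $Z$ has a spike, then quasi-every $E\in\mathscr K$ admits an extension operator $T:C(E)\to Z$ of norm one. In the ordered case $T$ can be chosen positive, with $T1=1$.*

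*Remark 1.* We obtain $T$ from finer and finer peaked partitions of unity, following Michael and Pełczyński [12]. Their theorem needs extensions that are small outside a given neighborhood of $E$, and these need not exist here. For example, if $H$ is the set of squares, then

$$\sum_{j=0}^4\cos(4\pi j/5)f(t+j/5)=0\qquad\forall f\in Y_H,$$

so every peak is accompanied by further peaks. Condition (1) below controls these.

Fix a spike $F$. By $(A_F1)$ we have $F(0)=1$, $|F|\le1$ and

$$|F(t+r)-F(r)F(t)|^2\le1-|F(r)|^2.$$

Indeed, for convex combinations of characters this follows from the Cauchy–Schwarz inequality. Hence $R:=\{|F|=1\}$ is a finite group, and $F(t+r)=F(r)F(t)$ for $r\in R$. By $(A_F2)$,

$$\theta:=\sup_{r\notin R}|F(r)|<1.$$

Let $Q$ be the countable group generated by $\{F\ne0\}$, and put

$$Z_R:=\{f\in Z\mid f(\cdot+r)=F(r)f\ \ \forall r\in R\}.$$

In the ordered case $Z_R$ contains the constants.

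**Lemma 3.** *Let $0<\eta<1$, $\delta>0$ and $A=\{|F|>\eta\}$. There are $\psi\in Z_R$ and a continuous $\beta:\mathbb T\to[0,1]$, supported in $(-\delta,\delta)$ and with $\beta(0)=1$, such that*

$$\Big\|\psi-\sum_{r\in A}F(r)\beta(\cdot-r)\Big\|<2\eta.$$

*Proof.* For large $n$ let $\beta_n$ be the tent function of height 1 on $[-1/n,1/n]\subset(-\delta,\delta)$, and let $h_n=\sum_{r\in A}F(r)\beta_n(\cdot-r)$. Then $h_n\to F1_A$ pointwise and boundedly. By $(A_F3)$,

$$\lim_n\Big|\int h_n\,d\mu\Big|=\Big|\int_{\mathbb T\setminus A}F\,d\mu\Big|\le\eta\|\mu\|\qquad\forall\mu\in Z^\perp.$$

If all convex combinations of the $h_n$ had distance at least $2\eta$ from $Z$, separation would give $\mu\in Z^\perp$ of norm one with $\operatorname{Re}\int h_n\,d\mu\ge2\eta$ for all $n$. So some convex combination $h$ has distance less than $2\eta$ from $Z$. Finally, the contraction $f\mapsto|R|^{-1}\sum_{r\in R}\overline{F(r)}f(\cdot+r)$ fixes $h$ and maps $Z$ into $Z_R$. □

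**Definition 3.** A **stage of accuracy $\varepsilon$** consists of disjoint non-empty open sets $I_1,\dots,I_m\subset\mathbb T$ of diameter at most $\varepsilon$ and a map $P:\mathbb T\to D_m$ with components in $Z_R$, such that $\|P(t)-b_i\|\le\varepsilon$ for $t\in I_i$ and

$$P(t+r)-F(r)P(t)\in(1-|F(r)|)D_m\qquad\forall t\in I_1\cup\dots\cup I_m,\ \forall r\in\mathbb T.\tag{1}$$

For example, $m=1$, $I_1=\mathbb T$, $P\equiv o_1$ is a stage of accuracy 1.

**Lemma 4.** *Consider a stage of accuracy $\varepsilon$ and a surjection $\pi:\{1,\dots,M\}\to\{1,\dots,m\}$. Let $t_u\in I_{\pi(u)}$, $u\le M$, lie in distinct cosets of $Q$. For every $\varepsilon'>0$ there is a stage $I'_1,\dots,I'_M,P'$ of accuracy $\varepsilon'$ with $t_u\in I'_u\subset I_{\pi(u)}$ and*

$$\|\Pi P'(x)-P(x)\|\le2\varepsilon\qquad\forall x\in\mathbb T,\tag{2}$$

*where $\Pi$ is the linear map with $\Pi b_u=b_{\pi(u)}$.*

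*Proof.* Let $S$ be the linear map sending $b_i$ to the average of the $b_u$ with $\pi(u)=i$. Then $SD_m\subset D_M$ and $\Pi S=\mathrm{id}$. Take a small $\eta>0$. The constants in $O(\cdot)$ below depend only on $M$ and $\theta$.

Put $A=\{|F|>\eta\}$. The points $t_u+r$ with $u\le M$ and $r\in A$ are distinct. Choose $\delta$ so small that the arcs of radius $\delta$ around them are disjoint and $P$ oscillates by at most $\eta$ on each arc. With $\psi$ and $\beta$ from Lemma 3, define

$$g(x):=SP(x)+\sum_{u\le M}\psi(x-t_u)\big(b_u-SP(t_u)\big).$$

The components of $g$ lie in $Z_R$, and its values lie in the affine hull of $D_M$.

Outside the arcs, $g(x)=SP(x)+O(\eta)$. On the arc around $t_u+r$ we have, with $\tau=\beta(x-t_u-r)$,

$$g(x)=(1-\tau)SP(t_u+r)+\tau\Big[S\big(P(t_u+r)-F(r)P(t_u)\big)+F(r)b_u\Big]+O(\eta).\tag{3}$$

In both cases $F(r)b_u\in|F(r)|D_M$; in the ordered case this uses $(A_F4)$. So by (1) the square bracket belongs to $D_M$. Consequently

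$$\operatorname{dist}(g(x),D_M)=O(\eta)\quad\forall x\in\mathbb T,\qquad g(t_u)=b_u+O(\eta).\tag{4}$$

Next we claim that, for $t=t_u$ and all $r\in\mathbb T$,

$$\operatorname{dist}\big(g(t+r)-F(r)g(t),\,(1-|F(r)|)D_M\big)=O(\eta).\tag{5}$$

For $r\in A$ this follows from (3) with $\tau=1$, together with (4) and (1). For $r\notin A$ it follows from (4), since $|F(r)|\le\eta$.

As $g$ is uniformly continuous, (5) and the estimate $g(t)=b_u+O(\eta)$ remain true for all $t$ in an open neighborhood $I'_u$ of $t_u$, uniformly in $r$. We take these neighborhoods disjoint, of diameter at most $\varepsilon'$ and contained in $I_{\pi(u)}$.

Consider the homothety $\Phi(\xi)=(1-\sqrt\eta)\xi+\sqrt\eta\,o_M$ and put $P':=\Phi\circ g$. Its components lie in $Z_R$. Since $o_M$ is a relative interior point, for small $\eta$ the map $\Phi$ sends every point of the affine hull at distance $O(\eta)$ from $D_M$ into $D_M$. By (4), $P'$ therefore takes its values in $D_M$.

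For $r\notin R$ and $t\in I'_u$ we have

$$\frac{P'(t+r)-F(r)P'(t)}{1-|F(r)|}=\Phi\left(\frac{g(t+r)-F(r)g(t)}{1-|F(r)|}\right),$$

because $F(r)o_M=|F(r)|o_M$. The argument of $\Phi$ lies in the affine hull of $D_M$. By (5) and $1-|F(r)|\ge1-\theta$, its distance from $D_M$ is $O(\eta)$. Hence $P'$ satisfies (1) for $r\notin R$. For $r\in R$, (1) holds by the definition of $Z_R$.

Finally,

$$\Pi g(x)-P(x)=\sum_u\psi(x-t_u)\big(b_{\pi(u)}-P(t_u)\big),$$

and $\sum_u|\psi(x-t_u)|\le1+O(\eta)$. The right-hand side thus has norm at most $\varepsilon(1+O(\eta))$. Since $P'=g+O(\sqrt\eta)$, both (2) and the accuracy $\varepsilon'$ are obtained for small $\eta$. □

*Proof of Theorem 1.* In the Banach–Mazur game on $\mathscr K$ two players alternately choose decreasing non-empty open sets. A subset of $\mathscr K$ is comeagre if the second player can force the intersection of the chosen sets to lie in it [8, Theorem 8.33].

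With a stage we associate the open set $\mathscr V$ of all $E\subset\bigcup I_i$ that meet every $I_i$. The second player starts from the stage of accuracy 1 given above, for which $\mathscr V_0=\mathscr K$. Suppose that a stage of accuracy $2^{-n}$ has been built and the first player chooses $\mathscr O\subset\mathscr V_n$. Since $Q$ is countable, $\mathscr O$ contains a finite set whose points lie in distinct cosets of $Q$. Lemma 4, applied to these points, gives a stage of accuracy $2^{-n-1}$. The second player answers with the non-empty open set $\mathscr O\cap\mathscr V_{n+1}$.

Let $E\in\bigcap_n\mathscr V_n$. For the $n$-th stage choose $s_i\in E\cap I_i$ and put $T_nf:=\sum_if(s_i)P_i$. Then $\|T_n\|\le1$. If $f\in C(E)$ has Lipschitz constant $L$, then (2) and the accuracy of the stages give

$$\|T_{n+1}f-T_nf\|\le2^{-n}(L+2\|f\|),\qquad\max_E|T_nf-f|\le2^{-n}(L+\|f\|).$$

Lipschitz functions are dense in $C(E)$. Hence $T_n$ converges strongly to an extension operator of norm one. In the ordered case each $T_n$ is positive and $T_n1=1$, and both properties pass to the limit. □

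## 4 Construction of spikes

The first lemma uses limits of Weyl means. This device goes back to Lust-Piquard [11].

**Lemma 5.** *Assume $(A_{spec}2)$ and let $J'\subset J$ have positive upper density. Then $C_H$ has a spike in the pointwise closure of the convex hull of the functions $t\mapsto e(a_nt)$, $n\in J'$.*

*Proof.* Choose $N_k\to\infty$ such that $J_k=J'\cap[1,N_k]$ satisfies $|J_k|/N_k\to d>0$. Put

$$G_k(t)=|J_k|^{-1}\sum_{n\in J_k}e(a_nt),$$

and let $F$ be the pointwise limit of $G_k$ along a free ultrafilter. Then $(A_F1)$ holds.

Suppose that $\{|F|>\eta\}$ is infinite. By admissibility, for every $M$ this set contains points $t_1,\dots,t_M$ with $\omega(t_i-t_j)\le1/M$ for $i\ne j$. Choose unimodular $c_i$ with $c_iF(t_i)=|F(t_i)|$. The Cauchy–Schwarz inequality gives

$$(M\eta)^2\le\frac1d\limsup_N\frac1N\sum_{n\le N}\Big|\sum_ic_ie(a_nt_i)\Big|^2\le\frac{2M}d.$$

This is false for large $M$, so $(A_F2)$ holds.

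Let $\mu\in C_H^\perp$ have discrete part $\mu_d$ and continuous part $\mu_c$. By the Cauchy–Schwarz inequality and Fatou's lemma,

$$\limsup_k\Big|\int G_k\,d\mu_c\Big|^2\le\frac1d\limsup_N\frac1N\sum_{n\le N}\Big|\int e(a_nt)\,d\mu_c\Big|^2\le\frac1d\iint\omega(t-s)\,d|\mu_c|\,d|\mu_c|=0,$$

since $\omega$ vanishes off a countable set. As $\int G_k\,d\mu=0$, we get $\int G_k\,d\mu_d\to0$. The limit along the ultrafilter commutes with the absolutely convergent sum over the atoms, so $\int F\,d\mu_d=0$. Also $\int F\,d\mu_c=0$ by $(A_F2)$. This proves $(A_F3)$. □

The real part of this spike usually takes negative values. We compensate them one finite set at a time, with geometrically decreasing weights so that $(A_F2)$ is preserved.

**Lemma 6.** *Under $(A_{spec}3)$ the space $Y_H$ has a spike.*

*Proof.* For a finite $A\subset\mathbb T$ apply Lemma 5 to $J'=\{n\in J\mid a_n\in U(A)\}$, and let $F_A$ be the real part of the resulting function. Every measure in $Y_H^\perp$ annihilates $C_H$. Hence $F_A$ satisfies $(A_F1)$–$(A_F3)$ for $Y_H$. Moreover, $F_A\ge1/2$ on $A$.

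Put $w_k=\frac14\left(\frac34\right)^{k-1}$, so that $\sum_{k\ge1}w_k=1$ and $\sum_{j>k}w_j=3w_k$. Starting from $A_1=\{0\}$, define

$$F_k:=F_{A_k},\qquad A_{k+1}:=A_k\cup\{t\mid|F_j(t)|>w_{k+1}/2\text{ for some }j\le k\}.$$

The sets $A_k$ are finite. The uniformly convergent series $F=\sum_kw_kF_k$ inherits $(A_F1)$–$(A_F3)$.

It remains to show $F\ge0$. We have $F(0)=1$. If $t$ lies in no $A_k$, then all $F_j(t)$ vanish. If $t\in A_{k+1}\setminus A_k$, then $|F_j(t)|\le w_k/2$ for $j<k$, $F_k(t)\ge-1$, and $F_j(t)\ge1/2$ for $j>k$. Therefore

$$F(t)\ge-\tfrac12w_k-w_k+\tfrac32w_k=0.\qquad\square$$

**Theorem 2.** *(i) Assume $(A_{spec}2)$. Then quasi-every $E\in\mathscr K$ admits an extension operator $C(E,\mathbb C)\to C_H$ of norm one. Every separable complex Banach space embeds isometrically into $C_H$, and every separable real one into $Y_H$.*

*(ii) Assume $(A_{spec}3)$. Then quasi-every $E\in\mathscr K$ admits a positive extension operator $T:C(E,\mathbb R)\to Y_H$ with $T1=1$, and $K_H$ is universal.*

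*Proof.* The operators exist by Theorem 1 and Lemmas 5 and 6. Take for $E$ a Cantor set. Every compact metrizable space $\Omega$ is a continuous image of $E$, so $C(\Omega)$ embeds into $C(E)$ by composition.

An extension operator of norm one is an isometry. In (i), its real part is an extension operator $C(E,\mathbb R)\to Y_H$ of norm one. Taking for $\Omega$ the dual unit ball of a separable space, with the weak* topology, proves (i).

In (ii) we have $Tf\ge0$ if and only if $f\ge0$. Let $C$ be a closed normal cone in a separable Banach space $X$, and let $\Omega$ be the part of the dual cone $C^*$ in the dual unit ball. By Krein's theorem, normality gives $X^*=C^*-C^*$. So the evaluation map $X\to C(\Omega)$ is an isomorphic embedding. Since $C$ is closed, it consists exactly of the elements that are non-negative on $\Omega$. Composing the three embeddings proves that $K_H$ is universal. □

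**Corollary 1.** *Let $(a_n)$ be admissible and $J\subset\mathbb N$. Consider the sets $H=\{a_n\mid n\in J\setminus J_0\}$, where $J_0$ has density zero. Either $K_H$ is well-based for some $J_0$, or $K_H$ is universal for all $J_0$.*

*Proof.* If $\{n\in J\mid a_n\in U(A)\}$ has density zero for some finite $A$, take this set as $J_0$ and use Lemma 2(ii). Otherwise $(A_{spec}3)$ holds for every $J\setminus J_0$. □

## 5 Cones with polynomial and prime frequencies

Let $x_n$ be either $n$ or the $n$-th prime. Besides the equidistribution of the primes in reduced residue classes, we use two classical results.

- If a real polynomial $f$ of positive degree has an irrational leading coefficient, then $\frac1N\sum_{n\le N}e(f(x_n))\to0$ (Weyl [18]; for the primes Vinogradov, see Rhin [14]).
- If $f=c_kx^k+\dots+c_1x\in\mathbb Z[x]$ and $\gcd(c_1,\dots,c_k,q)=1$, then $\big|\frac1q\sum_{x=1}^qe(f(x)/q)\big|\le C_k\,q^{-1/(2k)}$ (a weak form of Hua's estimate [4, Chapter I]).

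**Lemma 7.** *Assume $(A_{spec}1)$. Then $(A_{spec}2)$ holds with $a_n=p(x_n)$ and $J=\mathbb N$. If every $q\in\mathbb N$ divides a non-zero element of $H$, then $(A_{spec}3)$ holds.*

*Proof.* Let $p$ have degree $k$ and leading coefficient $c$. At irrational points $\omega$ vanishes. Let $t=a/q$ in lowest terms. For $d\mid q$ let $M_d$ be the mean of the periodic sequence $y\mapsto e(tp(dy))$. The leading coefficient of $tp(dy)$ has denominator at least $q/(|c|d^k)$. Hua's estimate therefore gives

$$|M_d|\le C_p\,d^{1/2}q^{-1/(2k)}.$$

For $x_n=n$ we have $\omega(t)=|M_1|$. For the primes, $\omega(t)$ is the modulus of the mean of $e(tp(x))$ over the reduced residues modulo $q$. Möbius inversion yields

$$\omega(t)\le\frac q{\varphi(q)}\sum_{d\mid q}\frac{|M_d|}d,$$

where $\varphi$ is Euler's function. Both $q/\varphi(q)$ and the number of divisors of $q$ are $q^{o(1)}$. So in both cases $\omega(a/q)\to0$ as $q\to\infty$, uniformly in $a$. Thus $(a_n)$ is admissible.

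Now assume the divisibility condition and let $A\subset\mathbb T$ be finite. There are $q\in\mathbb N$ and real numbers $\alpha_1,\dots,\alpha_l$, with $1,\alpha_1,\dots,\alpha_l$ rationally independent, such that $A$ lies in the group generated by $1/q$ and the $\alpha_i$.

Every multiple of $q$ divides a non-zero element of $H$, so $q$ divides infinitely many values $p(x_n)$. Hence there is a residue $b$ with $q\mid p(b)$ for which $J'=\{n\mid x_n\equiv b\bmod q\}$ has positive density.

Expand the indicator of this residue class in the functions $e(jx/q)$. Weyl's criterion and the first result quoted above then show that $(a_n\alpha_1,\dots,a_n\alpha_l)_{n\in J'}$ is equidistributed in $\mathbb T^l$. If $n\in J'$ and this vector is close enough to $0$, then $a_n\in U(A)$. □

**Theorem 3.** *Assume $(A_{spec}1)$. The following are equivalent.*

*(i) $K_H$ is Daniell.*

*(ii) $K_H$ is well-based.*

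*(iii) Some $q\in\mathbb N$ divides no non-zero element of $H$.*

*(iv) Every non-empty closed subset of $Y_H$ with a lower bound has an efficient point.*

*If these conditions fail, then $K_H$ is universal, and quasi-every $E\in\mathscr K$ admits a positive extension operator $T:C(E)\to Y_H$ with $T1=1$.*

*Proof.* Assume (iii). Lemmas 2 and 1 give (ii) and (i). Let $M$ be a set as in (iv). The mean is continuous and bounded below on $M$. Ekeland's principle [2] provides $f_0\in M$ with

$$\int(f_0-f)\le\frac1{2q}\|f_0-f\|\qquad\forall f\in M.$$

If $f\in M$ and $f\le f_0$, then Lemma 2(i) gives $\|f_0-f\|\le\frac12\|f_0-f\|$. So $f_0$ is efficient.

Assume that (iii) fails. Lemma 7 and Theorem 2(ii) give the last assertion. In particular (i) and (ii) fail. Take a Cantor set $E$ with such an operator $T$, and let $t_0\in E$. The set

$$\{f\in C(E)\mid0\le f\le1,\ f(t_0)=1\}$$

has no efficient point, because each of its members can be decreased at points close to $t_0$. Its image under $T$ is closed, convex and bounded below, and has no efficient point either. So (iv) fails. □

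*Example 1.* The cone $K_H$ is well-based for $H=\{n^2+1\}$ (take $q=3$) and for $H=\mathbb P$ (take $q=4$). It is universal for $H=\{n^k\}$, $k\ge1$. For $H=\mathbb P+c$ it is universal if $c=\pm1$ and well-based for every other integer $c$.

*Remark 2.* By Lemma 7 and Theorem 2(i), the space $Y_H$ contains every separable real Banach space isometrically in both alternatives of Theorem 3. The Daniell property in the first alternative is thus not caused by the absence of subspaces such as $c_0$.

## 6 Cones with lacunary sums as frequencies

We now show that for general $H$ neither of the implications

$$K_H\text{ well-based}\ \Longrightarrow\ K_H\text{ Daniell}\ \Longrightarrow\ K_H\text{ not universal}$$

can be reversed. The use of lacunary blocks follows Rosenthal [15]. The use of trees is modelled on descriptive results for Riesz sets (cf. Tardivel [17]).

Put $\lambda_k=10^{k^2}$. Let $\mathscr S$ be a symmetric set of finitely supported sequences $\epsilon\in\{-1,0,1\}^{\mathbb N}$ with $0\in\mathscr S$. Let $Z(\mathscr S)$ be the space of real continuous functions on $\mathbb T^{\mathbb N}$ with spectrum in $\mathscr S$. Let $H(\mathscr S)$ be the set of positive sums $\sum\epsilon_k\lambda_k$, $\epsilon\in\mathscr S$. Distinct sequences $\epsilon$ give distinct sums.

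**Lemma 8.** *The map $g\mapsto g^\flat$, $g^\flat(t)=g(\lambda_1t,\lambda_2t,\dots)$, is a positive, mean-preserving isomorphism of $Z(\mathscr S)$ onto $Y_{H(\mathscr S)}$, and $\frac12\|g\|\le\|g^\flat\|\le\|g\|$.*

*Proof.* Trigonometric polynomials are dense in both spaces. So it suffices to prove the lower bound for a polynomial $g(z_1,\dots,z_n)$. Given $z\in\mathbb T^n$, choose successively $\tau_k$ with

$$|\tau_k|\le\frac1{2\lambda_k},\qquad\lambda_k(\tau_1+\dots+\tau_k)\equiv z_k\pmod1.$$

For $t=\sum\tau_k$, the point $\lambda_kt$ is within $10^{-2k-1}$ of $z_k$. Since $g$ has degree at most one in each variable, $\|\partial_kg\|\le2\pi\|g\|$. Thus $|g^\flat(t)-g(z)|\le\frac12\|g\|$. □

Put $u(z)=(1+\cos2\pi z)/2$. For distinct coordinates $z_1,z_2,\dots$ of $\mathbb T^{\mathbb N}$, the functions

$$W_n:=u(z_n)\prod_{k<n}(1-u(z_k))\tag{6}$$

are non-negative, have norm 1 and mean $2^{-n}$, and satisfy $\sum_nW_n\le1$.

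**Theorem 4.** *The family of all $H\subset\mathbb N$ for which $K_H$ is Daniell is a complete coanalytic subset of $\{0,1\}^{\mathbb N}$. In particular, it is not a Borel set.*

*Proof.* By Lemma 1 the complement is the projection of a Borel subset of $\{0,1\}^{\mathbb N}\times C(\mathbb T)^{\mathbb N}$. So the family is coanalytic.

Index the coordinates of $\mathbb T^{\mathbb N}$ by the non-empty finite sequences of positive integers. For a tree $\mathscr T$ on $\mathbb N$, let $\mathscr S_{\mathscr T}$ consist of all $\epsilon$ whose support is a finite chain in $\mathscr T$, possibly empty. The map $\mathscr T\mapsto H=H(\mathscr S_{\mathscr T})$ is continuous. The well-founded trees form a complete coanalytic set [8, Section 32]. It therefore suffices to show that $K_H$ is Daniell exactly when $\mathscr T$ is well-founded.

If $\mathscr T$ has an infinite branch, form the functions (6) along it. By Lemmas 8 and 1, $K_H$ is not Daniell.

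Let $\mathscr T$ be well-founded. For $s\in\mathscr T$ let $Z_s$ consist of the functions in $Z(\mathscr S_{\mathscr T})$ that depend only on coordinates indexed by proper extensions of $s$. We show by induction on the rank of $s$ that $Z_s$ has the Schur property.

The space $Z_s$ is the closed span of the constants and of the spaces $V_{s'}$, where $s'$ runs through the immediate successors of $s$ and $V_{s'}$ consists of the functions of mean zero in

$$Z_{s'}\oplus\cos(2\pi z_{s'})Z_{s'}\oplus\sin(2\pi z_{s'})Z_{s'}.$$

Different spaces $V_{s'}$ depend on disjoint sets of coordinates. So $\operatorname{osc}g=\max g-\min g$ is additive over them. For functions of mean zero, $\|g\|\le\operatorname{osc}g\le2\|g\|$. Hence $Z_s$ is isomorphic to the $l^1$-sum of $\mathbb R$ and the $V_{s'}$. The Schur property passes to subspaces and to $l^1$-sums, which completes the induction.

Taking for $s$ the root and using Lemmas 8 and 1, we see that $K_H$ is Daniell. □

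*Example 2.* Let $\mathscr T$ be a well-founded tree with arbitrarily long finite branches, and let $H=H(\mathscr S_{\mathscr T})$. Then $K_H$ is Daniell. By (6) and Proposition 1 it is not well-based, and $H$ is a van der Corput set.

*Example 3.* Divide the coordinates into a sequence $z_1,z_2,\dots$ and disjoint blocks $y^{(n)}$ of $n$ coordinates each. Let $\mathscr S_n$ consist of the $\epsilon$ that are supported on $z_1,\dots,z_n,y^{(n)}$ and do not vanish identically on $y^{(n)}$. Put $\mathscr S=\{0\}\cup\bigcup_n\mathscr S_n$ and $H=H(\mathscr S)$.

Let $v_n$ be the product of $u$ over the coordinates of $y^{(n)}$. The functions

$$2^{-n}+W_n(v_n-2^{-n})$$

belong to $Z(\mathscr S)$, are non-negative, have norm 1 and have sum at most 2. So $K_H$ is not Daniell.

On the other hand, let $g=c+\sum_ng_n$ be a finite sum, where $c$ is a constant and $g_n$ has spectrum in $\mathscr S_n$. Each $g_n(z,\cdot)$ has mean zero, and therefore

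$$\|g\|\le|c|+\max_z\sum_n\operatorname{osc}g_n(z,\cdot)\le3\|g\|.$$

Thus $Y_H$ has an unconditional finite dimensional decomposition. Such a space embeds into a space with an unconditional basis, while $L^1[0,1]$ does not [10, Theorem 1.g.5 and Proposition 1.d.1]. Hence $K_H$ is not universal.
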